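\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\minimize}{minimize}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Active-set complexity in partial derivatives\\[4pt]
\large When do a few passes reveal the sparsity pattern?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For smooth strongly-convex problems with $\ell_1$-regularization or non-negative constraints, existing active-set complexity bounds charge a number of passes over the $n$ variables that grows with the condition number $\kappa$. We show that this growth is avoidable for very sparse solutions, if cost is measured in evaluations of partial derivatives at arbitrary points. Suppose that the solution is nondegenerate, has at most $s$ non-zeros, and has norm at most $R\ge2$ times its identification margin. We give a randomized method that finds its sparsity pattern with $\tilde O((n+n^{3/4}\sqrt{\kappa s})\log R)$ partial derivatives. If $\kappa s\le n^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$, the method needs only $O(n(1+\log R/\log n))$ of them. In this range, for $\kappa\ge2$ and $R\le n^s$, we prove that the bound is optimal among all randomized methods that see only partial derivatives. We also prove a polynomial separation from methods that keep a variable at zero until they see it violate its optimality condition, such as accelerated coordinate descent started at zero. The main tool is an unbiased estimate of an entire gradient difference, built from six partial derivatives, whose $\ell_\infty$ noise depends only logarithmically on $n$.
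\end{abstract}

\section{Motivation}\label{sec:motivation}

This paper concerns the composite problem
\begin{equation}\label{eq:problem}
\minimize_{x\in\R^n}\quad F(x)=f(x)+g(x),\qquad g(x)=\sum_{i=1}^n g_i(x_i).
\end{equation}
The smooth part $f$ has strong-convexity constant $\mu$ and an $L$-Lipschitz gradient, and we write $\kappa=L/\mu$. The functions $g_i$ are closed, proper and convex. The two main examples are $g_i(x_i)=\lambda|x_i|$ and the indicator function of $x_i\ge0$. In both, the solution $x^*$ often has only $s\ll n$ non-zero entries, and we would like to know where they are.

Gradient projection was shown to find this pattern in finite time by Bertsekas~\cite{bertsekas}. The property was later extended to more general non-smooth structure~\cite{harelewis} and to coordinate methods~\cite{wright}. Nutini, Schmidt and Hare~\cite{nsh} named the number of iterations required the \emph{active-set complexity}. For the proximal gradient (PG) method they bounded it by $\kappa\log(2L\norm{x^0-x^*}/\delta)$, where $\delta$ is the margin in the nondegeneracy condition. There are also bounds without strong convexity~\cite{liang}, for block coordinate descent~\cite{nls}, for accelerated and stochastic methods~\cite{sun}, and for degenerate primal-dual problems~\cite{diaz}.

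To compare full-gradient and coordinate methods, it is natural to count partial derivatives, and to call $n$ of them a \emph{pass}. Let $R$ bound the ratio of $\norm{x^*}$ to the identification margin, which is defined in Section~\ref{sec:notation}. The bound of~\cite{nsh} then amounts to order $n\kappa\log R$ partial derivatives. Combining their argument with the rate of accelerated proximal coordinate descent~\cite{apcg} gives order $n\sqrt\kappa\log(\kappa R)$. In both bounds the conditioning multiplies the dimension. When $s\ll n$, almost all of these evaluations only confirm that a zero variable should stay at zero. It seems hard to avoid them, because each step on the non-zero variables may change the partial derivative of any other variable.

We show that most of these checks can be avoided. By the symmetry of second derivatives, the effect of $x_j$ on $\nabla_if$ equals the effect of $x_i$ on $\nabla_jf$. We can therefore estimate how a step in $x_j$ changed \emph{all} the partial derivatives by perturbing all the variables at random and observing $\nabla_jf$ alone. This leads to the following results for nondegenerate problems whose solution has at most $s$ non-zeros.
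\begin{enumerate}
\item A randomized method finds the sparsity pattern with $\tilde O((n+n^{3/4}\sqrt{\kappa s})\log R)$ partial derivatives, where $R\ge2$ and $\tilde O$ hides a power of $\log n$ (Theorem~\ref{thm:upper}).
\item Fix $\varepsilon>0$. For large $n$, if $\kappa\ge2$, $\kappa s\le n^{1/2-\varepsilon}$ and $2\le R\le n^s$, then the optimal number of partial derivatives is
\[
\Theta\Big(n\Big(1+\frac{\log R}{\log n}\Big)\Big)
\]
(Corollary~\ref{cor:tight}). The condition number does not appear. In this range a constant number of passes suffices whenever $R$ is polynomial in $n$.
\item The usual methods, started at zero, cannot achieve this. There are quadratic problems on which they need $\Omega(n^{7/6})$ partial derivatives, while our method needs $\tilde O(n)$ (Theorem~\ref{thm:conservative}).
\end{enumerate}
These results concern oracle complexity. A partial derivative has unit cost even at a dense point, and the arithmetic between evaluations is not counted. The lower bounds apply to methods that do not see values of $f$.

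The closest earlier speed-ups use a different oracle. Random directions have been combined with $\ell_1$ geometry to reduce the dependence on $n$ when function values~\cite{wang} or derivatives along dense directions~\cite{dgg} are available. Computing one such directional derivative from partial derivatives takes a full pass, so these results do not apply here.

Several of our ingredients are known. We correct a stored gradient as in SVRG~\cite{svrg} and its coordinate version~\cite{hanzely}. Sampling an index from the difference of two iterates, and anchoring the inner loop at the reference point, are due to Carmon et al.~\cite{cjst}. We use Gaussian smoothing~\cite{nesterovspokoiny}, together with Shamir's observation that symmetric differences of a Lipschitz function concentrate~\cite{shamir}. Hessian symmetry has long been used to save evaluations when the Hessian has a known sparsity pattern~\cite{powelltoint}. Our outer loop follows contracting proximal methods~\cite{doikov} and gradient sliding~\cite{lan}, and our inner loop is dual averaging~\cite{xiao}. Restarts in $\ell_1$ geometry for sparse solutions appear in~\cite{anw,jkt}. To our knowledge, the estimator of Lemma~\ref{lem:probe} and the complexity bounds above are new.

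\section{Notation and assumptions}\label{sec:notation}

We write $\norm{\cdot}$ for the Euclidean norm, $e_i$ for the coordinate vectors, $\one$ for the all-ones vector, and $\supp(x)=\{i:x_i\ne0\}$. Logarithms are natural. We take $n\ge2$ and set
\[
q=\log(2n).
\]
Lipschitz continuity of $\nabla f$ is assumed throughout, and we mostly use it through its consequence
\begin{equation}\label{eq:lip}
|\nabla_if(x)-\nabla_if(y)|\le L\norm{x-y}\le L\norm{x-y}_1\qquad\text{for all $i$, $x$ and $y$.}
\end{equation}
We do not assume that $f$ is twice differentiable. Strong convexity is used through
\begin{equation}\label{eq:growth}
F(x)-F(x^*)\ge\frac\mu2\norm{x-x^*}^2 .
\end{equation}

We use the two margins of~\cite{nsh}, specialized to the pattern of zeros. Let $\delta$ be the supremum of the numbers $t$ such that
\[
[-\nabla_if(x^*)-t,\,-\nabla_if(x^*)+t]\subseteq\partial g_i(0)\qquad\text{whenever }x_i^*=0,
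\]
and let $\Delta=\min\{|x_i^*|:x_i^*\ne0\}$. For $\ell_1$-regularization, $\delta$ is the smallest value of $\lambda-|\nabla_if(x^*)|$ over the zeros of $x^*$. For non-negative constraints it is the smallest value of $\nabla_if(x^*)$ over those zeros. The \emph{identification margin} is
\[
r=\min\{\delta/L,\ \Delta\}.
\]

\begin{assumption}\label{as:main}
The solution $x^*$ has between $1$ and $s$ non-zero entries, where $s\le n$. It is nondegenerate, meaning that $\delta>0$, and it satisfies $\norm{x^*}\le Rr$.
\end{assumption}

A method is given $g$, $\mu$, $L$, $s$ and $R$. It learns about $f$ only through \emph{queries} $(x,i)$, each of which returns the real number $\nabla_if(x)$. Queries may be adaptive and randomized.

\begin{definition}
The \emph{coordinate-wise active-set complexity} $N(n,s,\kappa,R)$ is the least $Q$ for which some method makes at most $Q$ queries and outputs $\supp(x^*)$ with probability at least $2/3$, on every problem~\eqref{eq:problem} that has $L/\mu\le\kappa$ and satisfies Assumption~\ref{as:main}.
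\end{definition}

Our method works in $\ell_1$ geometry. Given a center $c\in\R^n$, put $p=1+1/q$ and
\[
\omega(x)=\frac{\mathrm{e}^2q}{2}\norm{x-c}_p^2,\qquad
D(x,y)=\omega(x)-\omega(y)-\ip{\nabla\omega(y)}{x-y}.
\]
For $1<p\le2$, the function $\frac12\norm{\cdot}_p^2$ is differentiable and $(p-1)$-strongly convex with respect to $\norm{\cdot}_p$~\cite{bcl}. Since $\norm{x}_p\le\norm{x}_1\le n^{1/(q+1)}\norm{x}_p\le\mathrm{e}\norm{x}_p$, we obtain
\begin{equation}\label{eq:bregman}
D(x,y)\ge\tfrac12\norm{x-y}_1^2,\qquad D(x,c)\le4q\norm{x-c}_1^2 .
\end{equation}

\section{Finite-time identification with few passes}\label{sec:finite}

This section constructs the gradient estimator, builds an accelerated method on it, and shows how to read the sparsity pattern from an accurate iterate.

Given $x\ne y$, let $d=x-y$ and $h=\norm{d}_1/(2n^{3/2})$. Draw the following independently:
\begin{itemize}
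\item a standard Gaussian vector $v\in\R^n$;
\item a point $w$, uniformly from the segment between $y$ and $x$;
\item an index $J$, equal to $j$ with probability $|d_j|/\norm{d}_1$;
\item an index $I$, uniformly from $\{1,\dots,n\}$.
\end{itemize}
Use six queries to compute
\begin{align*}
Y&=\norm{d}_1\sign(d_J)\,\frac{\nabla_Jf(w+hv)-\nabla_Jf(w-hv)}{2h},\\
Z&=n\big[\nabla_If(x)-\nabla_If(x+hv)-\nabla_If(y)+\nabla_If(y+hv)\big],
\end{align*}
and define the \emph{probe}
\[
P(x,y)=Yv+Ze_I,\qquad P(y,y)=0.
\]
The term $Yv$ carries the information, while $Ze_I$ removes a small smoothing bias.

\begin{lemma}\label{lem:probe}
Let $f$ be differentiable and satisfy~\eqref{eq:lip}. Then for all $x$ and $y$,
\[
\E P(x,y)=\nabla f(x)-\nabla f(y),\qquad
\E\norm{P(x,y)-\E P(x,y)}_\infty^2\le36\,qL^2\norm{x-y}_1^2 .
\]
\end{lemma}

\begin{proof}
Assume $x\ne y$, and let $f_h(u)=\E f(u+hv)$. Because $f$ grows at most quadratically, $f_h$ is infinitely differentiable and $\nabla_jf_h(u)=\E\nabla_jf(u+hv)$. Differentiating the Gaussian density, and using that $v$ and $-v$ have the same law, gives
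\[
\nabla(\nabla_jf_h)(u)=\frac1h\E\big[\nabla_jf(u+hv)\,v\big]
=\E\Big[\frac{\nabla_jf(u+hv)-\nabla_jf(u-hv)}{2h}\,v\Big].
\]
The left side is row $j$ of the Hessian $\nabla^2f_h(u)$, and by symmetry it is also column $j$. Averaging over $J$ and $w$ therefore gives
\[
\E[Yv]=\int_0^1\nabla^2f_h(y+td)\,d\;\mathrm{d}t=\nabla f_h(x)-\nabla f_h(y).
\]
We also have $\E[Ze_I]=\nabla f(x)-\nabla f_h(x)-\nabla f(y)+\nabla f_h(y)$. Adding the two identities proves the first claim.

For the second claim, set $\sigma=L\norm{d}_1$ and condition on $J$ and $w$. As a function of $v$, the variable $Y$ is odd, so it has mean zero. By~\eqref{eq:lip} it is $\sigma$-Lipschitz. Gaussian concentration for Lipschitz functions~\cite[Theorem~5.6]{blm} gives $\Pr(|Y|\ge t)\le2\exp(-t^2/2\sigma^2)$, and integrating this tail gives $\E Y^4\le16\sigma^4$. A union bound gives $\Pr(\norm{v}_\infty^2\ge2q+2t)\le\exp(-t)$ for $t\ge0$, so
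\[
\E\norm{v}_\infty^4\le4(q^2+2q+2)\le16q^2 .
\]
By the Cauchy--Schwarz inequality, $\E\norm{Yv}_\infty^2\le16q\sigma^2$.

Next, $|Z|\le2nLh\norm{v}$, so $\E Z^2\le4n^3L^2h^2=\sigma^2$. Finally, $\norm{\E P(x,y)}_\infty\le\sigma$ by~\eqref{eq:lip}. Minkowski's inequality bounds the root mean square of $\norm{P(x,y)-\E P(x,y)}_\infty$ by $(4\sqrt q+2)\sigma\le6\sqrt q\,\sigma$.
\end{proof}

For comparison, the usual coordinate estimator $n[\nabla_If(x)-\nabla_If(y)]e_I$ has mean square $\ell_\infty$ norm $n\norm{\nabla f(x)-\nabla f(y)}^2$. This can be as large as $nL^2\norm{x-y}_1^2$. Lemma~\ref{lem:probe} replaces the factor $n$ by a multiple of $\log n$.

We now define a method $\mathcal{A}(c,K,T)$, which makes $K$ passes and follows each with $T$ probes. Let $D$ be the divergence with center $c$, and set
\[
\eta=\frac{\sqrt T}{17L\sqrt q},\qquad a_k=\eta k,\qquad A_k=\frac{\eta k(k+1)}2,\qquad x^0=z^0=c.
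\]
For $k=1,\dots,K$, let $y_k(u)=(A_{k-1}x^{k-1}+a_ku)/A_k$ and do the following.
\begin{enumerate}
\item Set $u^0=z^{k-1}$, and evaluate $\nabla f(y_k(u^0))$ with one pass.
\item For $j=1,\dots,T$, use a fresh probe to form
\[
G^j=a_k\big[\nabla f(y_k(u^0))+P\big(y_k(u^{j-1}),y_k(u^0)\big)\big],
\]
and let $u^j$ be the minimizer of the strongly-convex function
\[
\Psi_j(u)=T\,D(u,u^0)+\sum_{i=1}^j\big[\ip{G^i}{u}+a_kg(u)+D(u,u^0)\big].
\]
\item Set $z^k=u^T$ and $x^k=y_k(\bar u)$, where $\bar u=(u^1+\dots+u^T)/T$.
\end{enumerate}
The output is $x^K$, and the number of queries is at most $K(n+6T)$. The center $c$ does not have to lie in the domain of $g$.

The next result has the form of the usual accelerated rate in $K$, with the Lipschitz constant divided by $\sqrt T$. It does not need strong convexity.

\begin{theorem}\label{thm:rate}
Let $f$ be convex and differentiable and satisfy~\eqref{eq:lip}, let $g$ be closed, proper and convex, and let $x^*$ minimize $F$. Then the output of $\mathcal{A}(c,K,T)$ satisfies
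\[
\E F(x^K)-F(x^*)\le\frac{272\,q^{3/2}L\,\norm{x^*-c}_1^2}{K^2\sqrt T}.
\]
\end{theorem}

\begin{proof}
Fix $k$ and condition on the earlier outer iterations. Put
\[
\phi(u)=A_kf(y_k(u)),\qquad\Phi=\phi+a_kg,\qquad M=2\eta L .
\]
Then $\phi$ is convex and $\nabla\phi(u)=a_k\nabla f(y_k(u))$. Since $a_k^2/A_k\le2\eta$, we have
\[
\norm{\nabla\phi(u)-\nabla\phi(u')}_\infty\le M\norm{u-u'}_1 .
\]
The choice of $\eta$ gives $M\le T/2$ and $72qM^2\le T$.

Let $\xi^j=G^j-\nabla\phi(u^{j-1})$, and write $\E_j$ for expectation given the past of probe $j$. Lemma~\ref{lem:probe} and~\eqref{eq:bregman} give
\begin{equation}\label{eq:noise}
\E_j\xi^j=0,\qquad
\E_j\norm{\xi^j}_\infty^2\le36qM^2\norm{u^{j-1}-u^0}_1^2\le T\,D(u^{j-1},u^0).
\end{equation}
By strong convexity of $\Psi_j$, the point $u^j$ is a Lipschitz function of $G^1+\dots+G^j$. It follows by induction that all $u^j$ and $\xi^j$ have finite second moments.

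The function $\Psi_j-(T+j)\omega$ is convex and $u^j$ minimizes $\Psi_j$. Hence
\begin{equation}\label{eq:threepoint}
\Psi_j(u)\ge\Psi_j(u^j)+(T+j)D(u,u^j)\qquad\text{for all $u$ and $0\le j\le T$.}
\end{equation}
Applying this to $\Psi_{j-1}$ at $u^j$ gives
\[
\Psi_j(u^j)\ge\Psi_{j-1}(u^{j-1})+\frac T2\norm{u^j-u^{j-1}}_1^2+\ip{G^j}{u^j}+a_kg(u^j)+D(u^j,u^0).
\]
We sum over $j$, use $\Psi_0(u^0)=0$, and apply~\eqref{eq:threepoint} to $\Psi_T$ at $x^*$. The result is
\begin{multline}\label{eq:regret}
\sum_{j=1}^T\Big[\ip{G^j}{u^j-x^*}+a_k\big(g(u^j)-g(x^*)\big)+D(u^j,u^0)+\frac T2\norm{u^j-u^{j-1}}_1^2\Big]\\
\le2T\big[D(x^*,u^0)-D(x^*,u^T)\big].
\end{multline}
Convexity and smoothness of $\phi$, followed by Young's inequality, give
\begin{align*}
\phi(u^j)-\phi(x^*)
&\le\ip{\nabla\phi(u^{j-1})}{u^j-x^*}+\frac M2\norm{u^j-u^{j-1}}_1^2\\
&\le\ip{G^j}{u^j-x^*}-\ip{\xi^j}{u^{j-1}-x^*}+\frac{\norm{\xi^j}_\infty^2}T+\Big(\frac T4+\frac M2\Big)\norm{u^j-u^{j-1}}_1^2 .
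\end{align*}
Since $M\le T/2$, combining this with~\eqref{eq:regret} yields
\begin{multline*}
\sum_{j=1}^T\big[\Phi(u^j)-\Phi(x^*)\big]\le2T\big[D(x^*,u^0)-D(x^*,u^T)\big]\\
+\sum_{j=1}^T\Big[\frac{\norm{\xi^j}_\infty^2}T-D(u^j,u^0)-\ip{\xi^j}{u^{j-1}-x^*}\Big].
\end{multline*}
By~\eqref{eq:noise}, the last sum has expectation at most $\sum_j\E[D(u^{j-1},u^0)-D(u^j,u^0)]\le0$. Dividing by $T$ and using convexity of $\Phi$, we get
\[
\E\big[\Phi(\bar u)+2D(x^*,z^k)\big]\le\Phi(x^*)+2D(x^*,z^{k-1}).
\]
Convexity of $g$ and of $f$ gives, respectively,
\[
A_kF(x^k)\le\Phi(\bar u)+A_{k-1}g(x^{k-1}),\qquad
\Phi(x^*)\le A_{k-1}f(x^{k-1})+a_kF(x^*),
\]
where terms multiplied by $A_0=0$ are omitted. Therefore
\[
\E\big[A_k(F(x^k)-F(x^*))+2D(x^*,z^k)\big]\le A_{k-1}(F(x^{k-1})-F(x^*))+2D(x^*,z^{k-1}).
\]
Removing the conditioning and iterating gives $A_K\,\E[F(x^K)-F(x^*)]\le2D(x^*,c)$. The theorem follows from~\eqref{eq:bregman} and $A_K\ge\eta K^2/2$.
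\end{proof}

To turn a point $c$ into a guess for the sparsity pattern, we take a PG step on its non-zero variables only:
\[
S(c)=\Big\{i\in\supp(c):\ \prox_{g_i/L}\Big(c_i-\frac1L\nabla_if(c)\Big)\ne0\Big\}.
\]
Here $\prox_{g_i/L}(t)$ is the minimizer of $\frac12(u-t)^2+\frac1Lg_i(u)$ over $u$. Computing $S(c)$ takes $|\supp(c)|$ queries. The following lemma adapts the identification argument of~\cite[Lemma~1]{nsh}.

\begin{lemma}\label{lem:identify}
Under Assumption~\ref{as:main}, if $\norm{c-x^*}<r/2$ then $S(c)=\supp(x^*)$.
\end{lemma}

\begin{proof}
Let $t_i=c_i-\nabla_if(c)/L$ and $t_i^*=x_i^*-\nabla_if(x^*)/L$. By~\eqref{eq:lip},
\[
|t_i-t_i^*|\le2\norm{c-x^*}<r .
\]
If $x_i^*=0$, then $Lt_i$ is at distance less than $\delta$ from $-\nabla_if(x^*)$. Thus $Lt_i\in\partial g_i(0)$, which means that $\prox_{g_i/L}(t_i)=0$ and $i\notin S(c)$.

If $x_i^*\ne0$, then $|c_i-x_i^*|<\Delta$, so $c_i\ne0$. The proximal operator is non-expansive and maps $t_i^*$ to $x_i^*$, so it maps $t_i$ to a point at distance less than $\Delta$ from $x_i^*$. That point is non-zero, so $i\in S(c)$.
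\end{proof}

\section{Active-set complexity}\label{sec:complexity}

We obtain our complexity bound by restarting $\mathcal A$ from sparse centers. Let $H_s(x)$ keep the $s$ entries of $x$ that are largest in magnitude and set the others to zero. Define
\[
\gamma=\frac{4352\,q^{3/2}\kappa s}{\sqrt n},\qquad K=\lceil2\sqrt\gamma\,\rceil .
\]
Starting from $c^0=0$, stage $m$ computes
\begin{equation}\label{eq:restart}
c^m=H_s\big(\mathcal A(c^{m-1},K,n)\big)
\end{equation}
and reports $S(c^m)$. The stages do not use $\delta$, $\Delta$ or $R$. We have not tried to optimize the constants.

\begin{theorem}\label{thm:upper}
Let problem~\eqref{eq:problem} have condition number $\kappa$ and satisfy Assumption~\ref{as:main}, and let $0<\beta<1$. Each stage of~\eqref{eq:restart} makes at most $8Kn$ queries. With probability at least $1-\beta$, we have $S(c^m)=\supp(x^*)$ for all
\[
m\ge\bar m:=\left\lceil\frac{\log(4R^2/\beta)}{\log\max\{4,1/\gamma\}}\right\rceil .
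\]
The number of queries made in the first $\bar m$ stages is
\begin{equation}\label{eq:general}
O\Big(\big(n+n^{3/4}\sqrt{\kappa s}\,\log^{3/4}n\big)\log\frac{2R}\beta\Big).
\end{equation}
If $\kappa s\le n^{1/2-\varepsilon}$ and $n$ is large enough in terms of $\varepsilon>0$, this number is at most
\begin{equation}\label{eq:sparse}
8n\Big(1+\frac{2\log(4R^2/\beta)}{\varepsilon\log n}\Big).
\end{equation}
\end{theorem}

\begin{proof}
A stage makes at most $7Kn+s\le8Kn$ queries. Let $x$ be the output of $\mathcal A$ in stage $m$. Among vectors with at most $s$ non-zeros, $c^m$ is a nearest one to $x$, and $x^*$ is such a vector. Together with~\eqref{eq:growth}, this gives
\[
\norm{c^m-x^*}^2\le4\norm{x-x^*}^2\le\frac8\mu\big(F(x)-F(x^*)\big).
\]
The vector $c^{m-1}-x^*$ has at most $2s$ non-zeros, so $\norm{c^{m-1}-x^*}_1^2\le2s\norm{c^{m-1}-x^*}^2$. Theorem~\ref{thm:rate} now gives
\begin{equation}\label{eq:contract}
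\E\big[\norm{c^m-x^*}^2\ \big|\ c^0,\dots,c^{m-1}\big]\le\frac{4352\,q^{3/2}\kappa s}{K^2\sqrt T}\,\norm{c^{m-1}-x^*}^2 .
\end{equation}
With $T=n$, the factor on the right is $\gamma/K^2\le\theta:=\min\{\gamma,1/4\}$. In particular, $\norm{c^m-x^*}^2$ is a non-negative supermartingale. The maximal inequality for such processes gives
\[
\Pr\big(\norm{c^m-x^*}\ge r/2\text{ for some }m\ge\bar m\big)\le\frac{4\theta^{\bar m}\norm{x^*}^2}{r^2}\le4R^2\theta^{\bar m}\le\beta .
\]
Lemma~\ref{lem:identify} proves the identification claim. The bound~\eqref{eq:general} follows from $K\le1+2\sqrt\gamma$. Under the last hypothesis we have $\gamma\le n^{-\varepsilon/2}\le1/4$, so $K=1$ and~\eqref{eq:sparse} follows.
\end{proof}

Up to logarithms, \eqref{eq:general} improves on the $n\sqrt\kappa$ bound of accelerated coordinate descent by the factor $\min\{\sqrt\kappa,\ n^{1/4}/\sqrt s\}$ when $s\le\sqrt n$. This comparison is between worst cases over the class above. Coordinate descent has a better bound on problems whose coordinate-wise Lipschitz constants are much smaller than $L$.

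Two special cases are worth recording.
\begin{enumerate}
\item \emph{A single pass.} Run one stage with $K=1$ and $T=\lceil(17408\,q^{3/2}\kappa sR^2/\beta)^2\rceil$. By~\eqref{eq:contract}, Markov's inequality and Lemma~\ref{lem:identify}, it finds the pattern with probability at least $1-\beta$. If $\beta$ is fixed and $\kappa sR^2\le n^{1/2-\varepsilon}$, the total cost is $n+o(n)$ queries.
\item \emph{Least squares.} If $f(x)=\frac12\norm{Bx-b}^2$, then $Z=0$ and $Y=\norm{d}_1\sign(d_J)\ip{Be_J}{Bv}$. The Gaussian vectors do not depend on the iterates, so the $T$ products $Bv$ can be accumulated and stored while the columns are being read for the full gradient. Each probe then reads only one further column of $B$.
\end{enumerate}

Theorem~\ref{thm:rate} also gives a bound without strong convexity. In this case we identify the zeros of the solution, which is the notion used in~\cite{nsh}, and make no claim about its non-zeros.

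\begin{corollary}\label{cor:convex}
Let $f$ be convex with an $L$-Lipschitz gradient, and let $x^*$ be a solution of~\eqref{eq:problem} with $0<\delta<\infty$. For a suitable $K$, running $\mathcal A(0,K,n)$ and then one PG step with step-size $1/L$ takes
\[
O\Big(n+n^{3/4}\log^{3/4}n\cdot\frac{L\norm{x^*}_1}{\delta}\Big)
\]
queries. With probability at least $2/3$, the resulting point vanishes wherever $x^*$ does and has objective value at most $F(x^*)+\delta^2/(8L)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:rate} and Markov's inequality, some $K=O(1+n^{-1/4}q^{3/4}L\norm{x^*}_1/\delta)$ ensures that $x=x^K$ satisfies $F(x)-F(x^*)\le\delta^2/(8L)$ with probability at least $2/3$. Write
\begin{align*}
F(x)-F(x^*)={}&\big[f(x)-f(x^*)-\ip{\nabla f(x^*)}{x-x^*}\big]\\
&+\sum_i\big[g_i(x_i)-g_i(x_i^*)+\nabla_if(x^*)(x_i-x_i^*)\big].
\end{align*}
Every bracket is a non-negative function of $x$. A gradient step along coordinate $i$ decreases the first bracket by at least $|\nabla_if(x)-\nabla_if(x^*)|^2/(2L)$, so that bracket is at least this large. If $x_i^*=0$, the $i$th bracket of the sum is at least $\delta|x_i|$.

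For such $i$ we conclude that $|\nabla_if(x)-\nabla_if(x^*)|\le\delta/2$ and $L|x_i|\le\delta/8$. Hence $Lx_i-\nabla_if(x)\in\partial g_i(0)$, and the PG step sets variable $i$ to zero. This step does not increase $F$.
\end{proof}

The same argument applied to an accelerated PG method gives order $n+nL\norm{x^*}/\delta$ queries. Corollary~\ref{cor:convex} improves the second term when $\norm{x^*}_1/\norm{x^*}$ is small compared with $n^{1/4}/\log^{3/4}n$.

\section{Lower bounds}\label{sec:lower}

In~\eqref{eq:sparse}, each pass improves the accuracy by a power of $n$. Our first lower bound shows that no method can do better, even when $\kappa=2$. It places the non-zeros of $x^*$ at widely separated scales, and each of them has to be found by its own search through the variables. The proofs of both theorems in this section are in the Appendix.

\begin{theorem}\label{thm:lower}
Let $g$ be the indicator function of the non-negative orthant, or $\lambda\norm{\cdot}_1$ with $\lambda>0$. Let $1\le s\le n/1000$ and $R\ge2$, and put
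\[
k=\min\Big\{s,\ 1+\Big\lfloor\frac{\log(R/2)}{\log(500n^2)}\Big\rfloor\Big\}.
\]
For every randomized method that makes at most $nk/200$ queries, there is a problem~\eqref{eq:problem} with $\kappa=2$ satisfying Assumption~\ref{as:main} on which the method outputs $\supp(x^*)$ with probability at most $1/5$.
\end{theorem}

Together with Theorem~\ref{thm:upper}, this determines the complexity for very sparse problems.

\begin{corollary}\label{cor:tight}
Fix $\varepsilon>0$. For all sufficiently large $n$, and all $\kappa\ge2$, $s\ge1$ and $R$ with $\kappa s\le n^{1/2-\varepsilon}$ and $2\le R\le n^s$,
\[
N(n,s,\kappa,R)=\Theta\Big(n\Big(1+\frac{\log R}{\log n}\Big)\Big),
\]
where the implied constants depend only on $\varepsilon$.
\end{corollary}

\begin{proof}
The upper bound is~\eqref{eq:sparse} with $\beta=1/3$. For the lower bound, $s\le n/1000$ when $n$ is large, and $\log R/\log n\le s$. Both entries in the minimum that defines $k$ in Theorem~\ref{thm:lower} are therefore at least a constant multiple of $1+\log R/\log n$.
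\end{proof}

Our probes perturb variables that have shown no sign of being non-zero. The next result shows that such queries are necessary for the improvement. We use the following analogue of a zero-respecting method~\cite{cdhs}.

\begin{definition}
A query $(x,i)$ \emph{flags} the index $i$ if $-\nabla_if(x)\notin\partial g_i(0)$. A method is \emph{conservative} if the support of each query point, and the set that it outputs, contain only previously flagged indices.
\end{definition}

A proximal update leaves an unflagged zero variable at zero, and linear combinations of iterates create no new non-zeros. When started at zero, PG and accelerated PG are therefore conservative. So are cyclic, random, greedy and accelerated proximal coordinate descent. The same holds for working-set schemes that select variables by their partial derivatives and use these methods as inner solvers.

\begin{theorem}\label{thm:conservative}
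Let $g$ be as in Theorem~\ref{thm:lower}, let $1\le s\le n/1000$ and $\kappa>1$, and suppose that
\[
k=\min\Big\{s,\ \Big\lfloor\frac{\sqrt\kappa-1}2\log\frac R{4\kappa^2}\Big\rfloor\Big\}\ge1 .
\]
For every conservative randomized method that makes at most $nk/200$ queries, there is a problem~\eqref{eq:problem} with quadratic $f$ and $L/\mu=\kappa$, satisfying Assumption~\ref{as:main}, on which the method outputs $\supp(x^*)$ with probability at most $1/5$.
\end{theorem}

For example, take $\kappa=n^{1/3}$, $s=\lfloor n^{1/6}\rfloor$ and $R=n$. Every conservative method needs $\Omega(n^{7/6})$ partial derivatives, already for the LASSO or for non-negative least squares. By~\eqref{eq:general}, our method needs $O(n\log^{7/4}n)$.

We have not determined $N(n,s,\kappa,R)$ when $\kappa s$ is of order $\sqrt n$ or larger, or when $R>n^s$. In particular, we do not claim that the term $n^{3/4}\sqrt{\kappa s}$ in~\eqref{eq:general} is optimal.

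\section*{Appendix}

In both proofs we draw the problem at random from a finite family. By averaging over the random choices of the method, it is enough to bound the success probability of a deterministic method.

We construct the problems for non-negative constraints. In both constructions $x^*\ge0$, and $\nabla_if(x^*)$ equals $0$ on $\supp(x^*)$ and $\delta$ elsewhere. Both can be scaled so that $\delta\le\lambda$. Replacing $f$ by $f-\lambda\ip{\one}{x}$ then gives a problem with $g=\lambda\norm{\cdot}_1$ that has the same solution and the same margins. Its answers differ from the original ones by the known constant $\lambda$, and an original answer equal to $\delta$ flags no index in either problem. The arguments below thus cover both choices of $g$.

We also use a common counting step.

\begin{lemma}\label{lem:count}
Let $n\ge1000$ and $m=\lfloor n/50\rfloor$. Consider a random process that works through $k$ levels in order, with each round belonging to one level. Suppose that, for each level, the probability that it is reached and completed within its first $m$ rounds is at most $1/10$. Then the probability that all levels are completed within $0.009\,nk$ rounds is at most $1/5$.
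\end{lemma}

\begin{proof}
We have $m\ge0.019\,n$, so $0.009\,nk\le mk/2$. If all levels are completed within $mk/2$ rounds, then at least $k/2$ of them take at most $m$ rounds each. The expected number of such levels is at most $k/10$, so Markov's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The problems.}
Let $\chi(t)=1-10t^3+15t^4-6t^5$ on $[0,1]$, extended by $1$ to the left and by $0$ to the right. This function is twice continuously differentiable, with $|\chi'|\le2$ and $|\chi''|\le6$. Choose any scale $t_1>0$, and set
\[
t_{l+1}=\frac{t_l}{500n^2},\qquad\rho_l=100n^2t_l,\qquad\delta=t_k .
\]
Note that $\rho_{l+1}=t_l/5$.

Draw a sequence of distinct indices $I_1,\dots,I_k$ uniformly at random. Independently, draw $J_1,\dots,J_k$ independently and uniformly from $\{0,\dots,n-1\}$. Put $b^0=0$ and $b^l=b^{l-1}+t_le_{I_l}$, and define
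\begin{gather*}
\chi_l(x)=\chi\Big(\frac{n\norm{x-b^{l-1}}}{\rho_l}-n-J_l\Big),\qquad
\psi_l(x)=(t_l+\delta)\,\chi_l(x)\,x_{I_l},\\
f(x)=\frac12\norm x^2+\delta\ip\one x-\sum_{l=1}^k\psi_l(x).
\end{gather*}
The \emph{shell} of level $l$ is the set where the argument of $\chi$ in $\chi_l$ lies in $[0,1)$. The $n$ possible values of $J_l$ give disjoint shells, all contained in $\{\rho_l\le\norm{x-b^{l-1}}<2\rho_l\}$. Off the shell, $\nabla^2\psi_l=0$ and $\nabla\psi_l$ is a multiple of $e_{I_l}$. Outside the ball
\[
B_l=\{x:\norm{x-b^{l-1}}<2\rho_l\}
\]
we have $\nabla\psi_l=0$. We define $B_{k+1}$ by the same formula. Every point of $B_{l+1}$ is within distance $1.4\,t_l<\rho_l$ of $b^{l-1}$. Hence the balls are nested, and the shells of different levels are disjoint.

On the shell of level $l$ we have $\norm{\nabla\chi_l}\le2n/\rho_l$ and $\norm{\nabla^2\chi_l}\le6n^2/\rho_l^2$. We also have $|x_{I_l}|\le2\rho_l$ there, because entry $I_l$ of $b^{l-1}$ is zero. Thus
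\[
\norm{\nabla^2\psi_l}\le2t_l\,\frac{12n^2+4n}{\rho_l}\le\frac13 .
\]
Since the shells are disjoint, we can take $\mu=2/3$ and $L=4/3$.

For every $l$ we have $\norm{b^k-b^{l-1}}\le1.5\,t_l<\rho_l$, so $\chi_l=1$ near $b^k$. It follows that $\nabla_if(b^k)=0$ for $i\in\{I_1,\dots,I_k\}$ and $\nabla_if(b^k)=\delta$ otherwise. Therefore $x^*=b^k$, and both margins equal $t_k$. We get $r=3t_k/4$ and
\[
\frac{\norm{x^*}}r\le\frac{2t_1}{t_k}=2(500n^2)^{k-1}\le R .
\]
Assumption~\ref{as:main} holds.

\emph{The information in a query.}
We follow the method through levels $l=1,\dots,k$, starting at level $1$. A \emph{round} tests one query at the current level. The query $(x,i)$ is a \emph{hit} at level $l$ if $i=I_l$, or $x$ lies in the shell of level $l$, or $x\in B_{l+1}$. A hit completes the level, and the same query is then tested at the next level, if there is one. A run with $Q$ queries thus has at most $Q+k$ rounds.

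If $(x,i)$ is not a hit at level $l$, then $\nabla_i\psi_{l'}(x)=0$ for all $l'\ge l$. The answer is then determined by the pairs $(I_{l'},J_{l'})$ with $l'<l$. Moreover, whether a query is a hit at level $l$ depends only on the pairs with $l'\le l$.

Condition on the pairs with $l'<l$. By the previous paragraph, they determine whether level $l$ is reached, and they determine a sequence of queries that the method follows at level $l$ until its first hit. The index $I_l$ is uniform over at least $n/2$ candidates, and $J_l$ is uniform over $n$ candidates.

A fixed point $x$ lies in the shell for at most one value of $J_l$. It lies in $B_{l+1}$ for at most one value of $I_l$, because the candidate balls have radius $0.4\,t_l$ and centers $\sqrt2\,t_l$ apart. A fixed query is therefore a hit with probability at most $2/n+1/n+2/n=5/n$. The probability of a hit in the first $\lfloor n/50\rfloor$ rounds of the level is at most $1/10$. This holds for every deterministic method, so Lemma~\ref{lem:count} applies.

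\emph{Conclusion.}
Take a method that makes at most $nk/200$ queries. We may assume that its output $\hat S$ has $k$ elements. Extend the method by $k$ sweeps, each of which queries $(0,i)$ for all $i\in\hat S$. If $\hat S=\supp(x^*)$, then each sweep completes at least one level until none remain. All levels are then completed within
\[
\frac{nk}{200}+k^2+k\le0.007\,nk
\]
rounds, where we used $k\le n/1000$. By Lemma~\ref{lem:count}, this has probability at most $1/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conservative}]
\emph{The problems.}
We hide a tridiagonal quadratic of the kind used by Nesterov~\cite[\S2.1]{nesterov} among the variables. Set
\[
\zeta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
\alpha=\frac\zeta{1+\zeta^2},\qquad
w_j=\zeta^j-\zeta^{2k+2-j},\qquad
\delta=\frac{w_k}{\kappa+1}.
\]
The numbers $w_0,\dots,w_{k+1}$ decrease to $w_{k+1}=0$, and they satisfy $w_j=\alpha(w_{j-1}+w_{j+1})$. Draw a sequence of distinct indices $I_1,\dots,I_k$ uniformly at random, and let
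\[
f(x)=\frac12\norm x^2-\alpha\sum_{j=1}^{k-1}x_{I_j}x_{I_{j+1}}-\alpha w_0\,x_{I_1}+\delta\ip\one x .
\]
Multiplying both linear terms by a positive constant rescales $x^*$ and its margins by that constant.

The eigenvalues of the Hessian lie between $\mu=1-2\alpha=2/(\kappa+1)$ and $L=1+2\alpha=2\kappa/(\kappa+1)$. Let $H$ be its $k\times k$ block on $I_1,\dots,I_k$, and let $w=(w_1,\dots,w_k)$. Then $Hw=\alpha w_0e_1$. The Neumann series shows that $H^{-1}$ has non-negative entries and row sums at most $(\kappa+1)/2$. Hence entry $j$ of $w-\delta H^{-1}\one$ lies between $w_k/2$ and $w_j$.

Place this vector on $I_1,\dots,I_k$, with zeros elsewhere. The gradient of $f$ at the resulting point is $0$ on these indices and $\delta$ on the others, so this point is $x^*$. Its identification margin satisfies $r\ge\delta/2$. We have $\norm w^2\le1/(1-\zeta^2)$, $w_k=\zeta^k(1-\zeta^2)$, $1-\zeta^2\ge1/\sqrt\kappa$ and $\log(1/\zeta)\le2/(\sqrt\kappa-1)$. Therefore
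\[
\frac{\norm{x^*}}r\le\frac{2(\kappa+1)}{\zeta^k(1-\zeta^2)^{3/2}}\le4\kappa^2\exp\Big(\frac{2k}{\sqrt\kappa-1}\Big)\le R ,
\]
and Assumption~\ref{as:main} holds.

\emph{The information in a query.}
Each query is now one round. Level $l$ is completed by the first query made during that level whose index is $I_l$.

We claim that, until level $l$ is completed, all flagged indices lie in $\{I_1,\dots,I_{l-1}\}$. Suppose that this holds before a query $(x,i)$ made during level $l$. Since the method is conservative, $x$ is supported on these indices. If $i\notin\{I_1,\dots,I_l\}$, then the answer is $\delta$ and $i$ is not flagged. The claim follows by induction. If $i\in\{I_1,\dots,I_{l-1}\}$, then the answer is determined by $x$ and $I_1,\dots,I_{l-1}$, because $x_{I_l}=0$.

Given $I_1,\dots,I_{l-1}$, the method therefore follows a fixed sequence of queries until it selects $I_l$. This index is uniform over at least $n/2$ candidates, so the hypothesis of Lemma~\ref{lem:count} holds. A correct output contains $I_k$, which must first be flagged, so success requires all $k$ levels to be completed. With at most $nk/200$ queries, this has probability at most $1/5$.
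\end{proof}

\begin{thebibliography}{99}\small

\bibitem{anw} Agarwal, A., Negahban, S., Wainwright, M.J.: Stochastic optimization and sparse statistical recovery: an optimal algorithm for high dimensions. arXiv:1207.4421 (2012)

\bibitem{bcl} Ball, K., Carlen, E.A., Lieb, E.H.: Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math. 115 (1994)

\bibitem{bertsekas} Bertsekas, D.P.: On the Goldstein--Levitin--Polyak gradient projection method. IEEE Trans. Automat. Control 21 (1976)

\bibitem{blm} Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)

\bibitem{cdhs} Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. 184 (2020)

\bibitem{cjst} Carmon, Y., Jin, Y., Sidford, A., Tian, K.: Variance reduction for matrix games. In: NeurIPS (2019)

\bibitem{diaz} D\'iaz, M., Izquierdo Lehmann, P., Lu, H., Yang, J.: Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436 (2026)

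\bibitem{doikov} Doikov, N., Nesterov, Y.: Contracting proximal methods for smooth convex optimization. SIAM J. Optim. 30 (2020)

\bibitem{dgg} Dvurechensky, P., Gorbunov, E., Gasnikov, A.: An accelerated directional derivative method for smooth stochastic convex optimization. European J. Oper. Res. 290 (2021)

\bibitem{hanzely} Hanzely, F., Kovalev, D., Richt\'arik, P.: Variance reduced coordinate descent with acceleration: new method with a surprising application to finite-sum problems. In: ICML (2020)

\bibitem{harelewis} Hare, W.L., Lewis, A.S.: Identifying active constraints via partial smoothness and prox-regularity. J. Convex Anal. 11 (2004)

\bibitem{svrg} Johnson, R., Zhang, T.: Accelerating stochastic gradient descent using predictive variance reduction. In: NIPS (2013)

\bibitem{jkt} Juditsky, A., Kulunchakov, A., Tsyntseus, H.: Sparse recovery by reduced variance stochastic approximation. arXiv:2006.06365 (2020)

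\bibitem{lan} Lan, G.: Gradient sliding for composite optimization. Math. Program. 159 (2016)

\bibitem{liang} Liang, J., Fadili, J., Peyr\'e, G.: Activity identification and local linear convergence of forward--backward-type methods. SIAM J. Optim. 27 (2017)

\bibitem{apcg} Lin, Q., Lu, Z., Xiao, L.: An accelerated randomized proximal coordinate gradient method and its application to regularized empirical risk minimization. SIAM J. Optim. 25 (2015)

\bibitem{nesterov} Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)

\bibitem{nesterovspokoiny} Nesterov, Y., Spokoiny, V.: Random gradient-free minimization of convex functions. Found. Comput. Math. 17 (2017)

\bibitem{nls} Nutini, J., Laradji, I., Schmidt, M.: Let's make block coordinate descent converge faster: faster greedy rules, message-passing, active-set complexity, and superlinear convergence. J. Mach. Learn. Res. 23 (2022)

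\bibitem{nsh} Nutini, J., Schmidt, M., Hare, W.: ``Active-set complexity'' of proximal gradient: how long does it take to find the sparsity pattern? Optim. Lett. 13 (2019). arXiv:1712.03577

\bibitem{powelltoint} Powell, M.J.D., Toint, P.L.: On the estimation of sparse Hessian matrices. SIAM J. Numer. Anal. 16 (1979)

\bibitem{shamir} Shamir, O.: An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. J. Mach. Learn. Res. 18 (2017)

\bibitem{sun} Sun, Y., Jeong, H., Nutini, J., Schmidt, M.: Are we there yet? Manifold identification of gradient-related proximal methods. In: AISTATS (2019)

\bibitem{wang} Wang, Y., Du, S., Balakrishnan, S., Singh, A.: Stochastic zeroth-order optimization in high dimensions. In: AISTATS (2018). arXiv:1710.10551

\bibitem{wright} Wright, S.J.: Accelerated block-coordinate relaxation for regularized optimization. SIAM J. Optim. 22 (2012)

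\bibitem{xiao} Xiao, L.: Dual averaging methods for regularized stochastic learning and online optimization. J. Mach. Learn. Res. 11 (2010)

\end{thebibliography}

\end{document}
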